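# LOSS-UNIFORM DYNAMIC REGRET: THE PRICE OF CLAIRVOYANCE UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret bounds for stochastic gradients assume that the environment cannot foresee the noise. We remove this assumption. The additive noise is a martingale difference sequence with a bounded conditional $p$-th moment, $p\in(1,2]$, and the losses may be chosen after its entire realization is known. Gradient descent then suffers regret $\Omega(T^{2/3})$ for every constant step size, even under random-sign noise. We give an algorithm for which one event, determined by the noise alone, covers every loss sequence, every prefix and every comparator path. A matching lower bound identifies the price of clairvoyance. In the basic regime, the noise term of the minimax dynamic regret is multiplied by $\min\{1/(2-p),\log(T/A)\}$, where $A$ is the path complexity. Clairvoyance therefore costs only a constant for each fixed $p<2$, and it costs a full logarithm for independent Gaussian noise in dimension one. The algorithm couples its iterate to a hierarchy of anchors and averages them when they separate. The potential released by averaging pays for any correlation between the trajectory and the noise. The same mechanism determines, up to absolute constants, the minimax dynamic regret under adversarial gradient errors for every concave bound on their interval sums.

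## 1 INTRODUCTION

Gradient noise is often fixed before the losses are. A simulator may reuse a public seed, a sensor error may be predictable to an opponent, and an upstream process may affect both today's losses and tomorrow's measurements. The errors still average out over time, but the losses can depend on errors that the learner has not yet met. We ask whether averaging out is enough for online convex optimization (OCO), or whether the noise must also be unpredictable to the environment.

The unpredictable case is well understood. Write $A$ for the comparator's path complexity, $q=(p-1)/p$ and $h=\log(4/\delta)$. Building on Zinkevich (2003), Zhang et al. (2018) and Liu (2026), Aggarwal (2026a) showed that the minimax expected dynamic regret is of order $GD\sqrt{TA}+\sigma DT^{1/p}A^q$, capped at $GDT$. Anonymous (2026) obtained this rate with probability $1-\delta$, with $A+h$ in place of $A$, on one event for all comparator paths. In that result the comparator may depend on all the noise, but the losses may not. The paper states that sublinear regret is impossible without the latter restriction.

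There is a real obstruction. An environment that knows the future noise can steer the iterates $x_t$ into alignment with it. The sum $\sum_t\langle\xi_t,x_t\rangle$ is then no longer a martingale. Gradient descent is especially exposed, because it can be driven back and forth at almost no cost to the environment.

Our starting point is that a noise bound valid for all paths also applies to the learner's own path. That path is too long for a single application to help. We therefore build a learner whose trajectory splits into layers of geometrically decreasing amplitude, and whose regret inequality has a negative term that pays for the movement of every layer. Table 1 summarizes the outcome.

Table 1: Dynamic regret with noisy gradients. Rates omit $D$, the cap $GT$ and constants. The factor $\Gamma$ is defined in (3).

| Result | Losses may depend on | Guarantee | Regret |
|---|---|---|---|
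| Aggarwal (2026a) | no noise | expectation, tight | $G\sqrt{TA}+\sigma T^{1/p}A^q$ |
| Anonymous (2026) | past noise | high probability | $G\sqrt{T(A+h)}+\sigma T^{1/p}(A+h)^q$ |
| Gradient descent (Proposition 1) | all noise | lower bound | $T^{2/3}$ for $p=2$, $A=1$ |
| Theorem 1 | all noise | high probability | $G\sqrt{TA}+Gh+\sigma T^{1/p}(\Gamma A^q+h^q)$ |
| Theorem 2 | all noise | lower bound | $G\sqrt{TA}+\sigma T^{1/p}\Gamma A^q$ |

The paper makes three contributions.

- We prove a high-probability dynamic regret bound whose event depends on neither the losses nor the comparator. The algorithm needs neither $A$ nor $\delta$. For each fixed $p<2$ it retains the rate of Anonymous (2026) against a fully clairvoyant environment.
- We prove that $\Gamma$ is necessary, including its growth as $p\uparrow2$. With independent standard Gaussian noise and $G=D=1$, the minimax static regret is $\Theta(\sqrt T\log T)$.
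- We give one formula for the minimax dynamic regret under arbitrary errors whose interval sums obey a concave envelope. It covers corruption, delay and long-range dependence without martingale or mixing assumptions.

## 2 RELATED WORK

### 2.1 Dynamic regret and heavy-tailed noise

High-probability static regret under heavy tails is studied by Zhang & Cutkosky (2022), and expected interval regret by Aggarwal (2026b). Like the works above, they require the noise to be centred given the current decision. We borrow three devices. The grid of experts sharing one gradient is from Zhang et al. (2018). The descent sequence that exists only in the analysis goes back to Nemirovski et al. (2009). Its use for all comparator paths, and the per-expert offset, come from Anonymous (2026). Our Lemma 3 extends that paper's transfer lemma to time-varying mixtures of paths.

### 2.2 Inexact, delayed, and dependent feedback

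Inexact online gradients are commonly charged by the sum of the error norms (Dixit et al., 2018), which ignores cancellation. Cancellation is used for a fixed smooth objective in error feedback (Stich & Karimireddy, 2020) and example selection (Lu et al., 2022). Duchi et al. (2012) treat dependent samples through mixing. A fixed delay has a known square-root price (Weinberger & Ordentlich, 2002), and Qiu et al. (2026) reduce delays to movement costs. Adding movement costs to the experts' losses is standard in smoothed online learning (Zhang et al., 2021). Here movement must be paid for at all amplitudes at once.

### 2.3 Pathwise integration and iterate averaging

Bounding an integral by the roughness of its two factors is the method of Young (1936). Lemma A.2 and its use across scales follow the truncated-variation form of Łochowski (2016). Lemma 1 plays the role for a learner that the variation inequality of Lépingle (1976) plays for a martingale. Averaging fast and slow iterates on a fixed schedule is the Lookahead method (Zhang et al., 2019), which Pushkin & Barba (2021) nest. Our averaging is triggered by distance instead. The use of a Hilbert transform to produce a logarithm goes back to the counterexample of Menchoff (1923) for orthogonal series.

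## 3 SETTING: DYNAMIC REGRET AGAINST A CLAIRVOYANT ENVIRONMENT

### 3.1 Notation

The decision set is $\mathcal X\subset\mathbb R^d$, and $o\in\mathcal X$ is a fixed point. For $u_{1:n}\in\mathcal X^n$ put

$$A_n=1+\frac1D\sum_{t=2}^n\|u_t-u_{t-1}\|,\qquad R_n(u)=\sum_{t=1}^n\big[f_t(x_t)-f_t(u_t)\big].$$

For an interval $I$ of rounds, $\xi_I=\sum_{t\in I}\xi_t$. The letters $c,C$ denote positive absolute constants. The constant $C_p$ depends only on $p$ and is bounded on $[p_0,2]$ for every $p_0>1$.

### 3.2 Interaction protocol and evaluation criterion

In round $t$ the learner chooses $x_t\in\mathcal X$ from its past observations. It then sees only $\widehat g_t=g_t+\xi_t$, where $g_t\in\partial f_t(x_t)$. The environment is *clairvoyant*: its losses, subgradients and comparator may depend on all of $\xi_{1:T}$. We call a guarantee *loss-uniform* if it holds for all such choices on one event that is defined by the noise alone.

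### 3.3 Assumptions

**Assumption 1** (Domain and losses). $\mathcal X$ is compact and convex with diameter at most $D$. Each $f_t$ is convex and $\|g_t\|\le G$, where $D,G>0$. Hence

$$R_n(u)\le\sum_{t\le n}\langle g_t,x_t-u_t\rangle\le GDn.\tag{1}$$

All our upper bounds are proved for the middle quantity.

**Assumption 2** (Centred noise). The noise is adapted to some filtration $(\mathcal F_t)$ and, with $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$,

$$\mathbb E_{t-1}\xi_t=0,\qquad \mathbb E_{t-1}\|\xi_t\|^p\le\sigma^p,\qquad p\in(1,2].\tag{2}$$

None of $f_t,g_t,x_t$ needs to be adapted to this filtration. The model contains that of Anonymous (2026).

Condition (2) concerns the realized errors. If an environment can use its foresight to destroy their centring, learning is indeed impossible. For example, it could use nonzero losses only on the rounds that an erasure oracle will hide. Theorem 1 shows that no such impossibility holds while (2) is retained.

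## 4 ALGORITHM: STICKY DESCENT

### 4.1 Anchors, collisions, and tolls

Algorithm 1 maintains particles $a^0,\dots,a^J$. The last is the iterate and the others are anchors. When the iterate moves too far from an anchor, that anchor and all finer particles collide and are replaced by their centre of mass.

---

**Algorithm 1** Sticky descent

**Require:** a compact convex set $\mathcal K$ with an inner-product norm, a starting point in $\mathcal K$, a radius $r$, and prices $\lambda_0\ge\dots\ge\lambda_J>0$.

Set $r_j=2^{-j}r$ and $m=24\sum_{j=0}^J\lambda_j/r_j$. Give particle $j<J$ mass $m_j=24\lambda_j/r_j$, and particle $J$ mass $m_J=m$. Put all particles at the starting point. In round $t$:

1. Output $x_t=a_t^J$ and receive a linear loss $v_t$.
2. Move particle $J$ to $x_t^+=\arg\min_{x\in\mathcal K}\{\langle v_t,x\rangle+\frac m2\|x-x_t\|^2\}$.
3. Let $j_t$ be the least $j<J$ with $\|x_t^+-a_t^j\|>r_{j+1}$, or $j_t=J$ if there is none.
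4. Move particles $j_t,\dots,J$ to their common centre of mass.
5. Record $\Delta_t=\|x_t^+-a_t^{j_t}\|$ and the toll $\kappa_t=3\lambda_{j_t}\Delta_t$.

---

A collision lowers the mass-weighted squared distance to every comparator by the same amount, and this amount covers the toll. The toll in turn bounds the priced movement of the layers $a^j-a^{j-1}$. An environment that makes the learner oscillate thus also gives it a compensating gain.

### 4.2 Unknown path length and confidence

Put $J=\lfloor\log_4T\rfloor$ and

$$\lambda_k=G+\sigma(T/4^k)^{1/p},\qquad \beta(\lambda)=\sigma^p\lambda^{1-p},\qquad b_i=2D\sum_{k=0}^{J-i}2^{-k}\beta(\lambda_{i+k}).$$

The environment can steer the aggregation weights too, so the master is also a sticky descent.

---

**Algorithm 2** Aggregated sticky descent

**Require:** $T,D,G,\sigma,p$.

Expert $i\in\{0,\dots,J\}$ is Algorithm 1 on $\mathcal X$, started at $o$, with radius $D$ and prices $\lambda_i,\dots,\lambda_J$.

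The master is Algorithm 1 on the simplex over $\{0,\dots,J\}$ with squared norm $\sum_i(i+1)^8\alpha_i^2$. It starts at vertex $0$ and has radius $1$ and prices $40D\lambda_0,\dots,40D\lambda_J$. In round $t$:

1. Play $x_t=\sum_i\alpha_{t,i}z_{t,i}$, where $\alpha_t$ and $z_{t,i}$ are the outputs of the master and the experts.
2. Let $\theta_k=2^{k-1}G$ for $k\ge1$. Say that $\widehat g_t$ has class $k$ if $2\theta_k<\|\widehat g_t\|\le4\theta_k$. If its class has now occurred more than $3T(\sigma/\theta_k)^p$ times, set $v_t=0$. In all other cases set $v_t=\widehat g_t$.
3. Give $v_t$ to every expert and collect the tolls $\kappa_{t,i}$.
4. Give the master the losses $\ell_{t,i}+\kappa_{t,i}$, where $\ell_{t,i}=\langle v_t,z_{t,i}-o\rangle+b_i$.

---

Finally, let $L_0=\max\{1,(\sigma/G)^{1/q}\}$ and $L=\lfloor L_0\rfloor$. If $L\ge2$, we hold each decision for $L$ rounds and run Algorithm 2 on the summed observations. Its parameters $(T,G,\sigma)$ are then replaced by $(\lfloor T/L\rfloor,GL,6\sigma L^{1/p})$, and we play $o$ in leftover rounds.

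## 5 MAIN RESULTS: FROM COLLISIONS TO A LOSS-FREE EVENT

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. With $1/0=\infty$, define

$$\Gamma_T(A)=\min\Big\{\frac1{2-p},\ \log\Big(3+\frac{T}{AL_0}\Big)\Big\}\ \ge 1.\tag{3}$$

### 5.1 The main bound

**Theorem 1** (Loss-uniform dynamic regret). *Under Assumptions 1–2, for every $\delta\in(0,1)$ there is an event of probability at least $1-\delta$, determined by $\xi_{1:T}$, with the following property. For every loss sequence, every $n\le T$, every comparator path and every $A\ge A_n$, the algorithm of Section 4.2 satisfies*

$$R_n(u)\le C_pD\Big[G\sqrt{TA}+Gh+\sigma T^{1/p}\big(\Gamma_T(A)A^q+h^q\big)\Big].\tag{4}$$

For fixed $p<2$ the bound has no logarithm of the horizon or the path length, and it does not depend on the dimension. The term $\sigma T^{1/p}h^q$ is needed even without clairvoyance (Anonymous, 2026, Theorem 8). We do not claim that the term $Gh$ is sharp.

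**Corollary 1** (Unknown horizon). *Restart the algorithm on epochs of lengths $1,2,4,\dots$, and let $h_n=\log(4(2+\log_2n)^2/\delta)$. With probability at least $1-\delta$, all losses, all $n\ge1$ and all paths satisfy*

$$R_n(u)\le C_pD\Big[G\sqrt{n(A_n+h_n)}+\sigma n^{1/p}\big(\Gamma_n(A_n)A_n^q+h_n^q\big)\Big].$$

### 5.2 Lower bounds and tightness

**Theorem 2** (The price of clairvoyance). *Let $\mathcal X=[-D/2,D/2]$ and $A\in\{1,\dots,T\}$. There is a joint law of noise, linear losses and a comparator with $A_T\le A$, satisfying Assumptions 1–2, under which every randomized algorithm has*

$$\mathbb ER_T(u)\ge cD\min\Big\{GT,\ G\sqrt{TA}+\sigma T^{1/p}A^q\,\Gamma_T(A)\Big\}.\tag{5}$$

*For $p=2$ the noise can be taken i.i.d. $N(0,\sigma^2)$.*

Our algorithm does not depend on $\delta$, so (4) can be integrated over $\delta$. Together with (1), this shows that the right side of (5) is the minimax expected regret up to a factor $C_p$. The hard environment only samples its losses given the noise. It never observes the learner.

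**Proposition 1** (Gradient descent loses a power of $T$). *Let $\mathcal X=[-1,1]$, $G=2$ and $T\ge64$, and let the noise be i.i.d. uniform signs. For every constant step size $\eta$, a clairvoyant environment forces expected static regret at least $cT^{2/3}$ on projected gradient descent started at $0$. For $\eta=T^{-1/2}$ it forces $cT^{3/4}$.*

### 5.3 Errors without a probabilistic model

Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Call $\xi_{1:T}$ *$\omega$-admissible* if

$$\sum_{k=1}^K\|\xi_{I_k}\|\le\omega(K)\quad\text{for all $K$ and all disjoint intervals }I_1,\dots,I_K.$$

Define

$$\rho(A)=\sum_{j\ge0}2^{-j}\min\big\{\omega(4^jA)+G4^jA,\ GT\big\}.$$

**Theorem 3** (Minimax regret for every envelope). *Let $A\in\{1,\dots,T\}$. Given $\omega$ and $A$, a batched sticky descent has $R_T(u)\le236D\rho(A)$ for all losses satisfying Assumption 1, all $\omega$-admissible errors and all paths with $A_T\le A$. Conversely, on $[-D/2,D/2]$ every randomized algorithm has expected regret at least $cD\rho(A)$ on some fixed instance of this kind.*

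Table 2 evaluates the formula. The lower bound explains its form: every concave envelope can be realized by a mixture of delays, and the costs of these delays add up.

Table 2: The order of $\rho(A)$, apart from the term $G\sqrt{TA}$ and the cap $GT$. Constants in the last two rows depend on $H$.

| Envelope $\omega(K)$ | Errors covered | Contribution |
|---|---|---|
| $B$ | total corruption at most $B$ | $B$ |
| $BK$ | delay, error feedback | $\sqrt{GBTA}$ |
| $\sigma T^HK^{1-H}$, $H>1/2$ | persistent errors | $\sigma T^HA^{1-H}$ |
| $\sigma T^HK^{1-H}$, $H<1/2$ | anti-persistent errors | $G\sqrt{TA}\,(\sigma/G)^{1/(2-2H)}$ |

**Corollary 2** (Arbitrarily dependent noise). *Suppose $\mathbb E\|\xi_I\|^s\le\sigma^s|I|^{sH}$ for all intervals, where $0<H<1$ and $sH>1$. There is a constant $C_{s,H}$ such that the algorithm of Theorem 3, run with $\omega(K)=C_{s,H}\,\sigma T^HK^{1-H}$, has expected regret at most $CD\rho(A)$ against every clairvoyant choice of losses and of a path with $A_T\le A$.*

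## 6 CONCLUSION

Low dynamic regret requires gradient noise to cancel over intervals, but it does not require the noise to be hidden from the environment. Revealing the noise multiplies the noise term by $\Gamma$, which is constant for fixed $p<2$ and logarithmic at $p=2$. Our constants are large, the noise scales are inputs, and Theorem 3 also takes the path budget as an input. Determining the cost of adapting to these quantities is left open.

## REFERENCES

V. Aggarwal. Parameter-free dynamic regret under heavy-tailed noise. arXiv:2607.27073, 2026a.

V. Aggarwal. Parameter-free interval-dynamic regret under heavy-tailed noise. arXiv:2610.02258, 2026b.

Anonymous. Comparator-uniform dynamic regret under heavy-tailed noise. Submission to ICLR 2027, 2026.

R. Dixit, A. S. Bedi, R. Tripathi, and K. Rajawat. Online learning with inexact proximal online gradient descent algorithms. arXiv:1806.00202, 2018.

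J. Duchi, A. Agarwal, M. Johansson, and M. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 22(4), 2012.

D. Lépingle. La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete*, 36, 1976.

Z. Liu. Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. In *ALT*, 2026.

R. Łochowski. A new inequality for the Riemann–Stieltjes integrals driven by irregular signals in Banach spaces. arXiv:1602.02269, 2016.

Y. Lu, S. Y. Meng, and C. De Sa. A general analysis of example-selection for stochastic gradient descent. In *ICLR*, 2022.

D. Menchoff. Sur les séries de fonctions orthogonales. *Fund. Math.*, 4, 1923.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19(4), 2009.

D. Pushkin and L. Barba. Multilayer Lookahead: A nested version of Lookahead. arXiv preprint, 2021.

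H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.

S. Stich and S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *JMLR*, 21, 2020.

M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 48(7), 2002.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 67, 1936.

J. Zhang and A. Cutkosky. Parameter-free regret in high probability with heavy tails. In *NeurIPS*, 2022.

L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In *NeurIPS*, 2018.

L. Zhang, W. Jiang, S. Lu, and T. Yang. Revisiting smoothed online learning. In *NeurIPS*, 2021.

M. Zhang, J. Lucas, G. Hinton, and J. Ba. Lookahead optimizer: $k$ steps forward, 1 step back. In *NeurIPS*, 2019.

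M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A AUXILIARY TOOLS

### A.1 Three standard facts

Suppose $x^+$ minimizes $\langle v,\cdot\rangle+\frac m2\|\cdot-x\|^2$ over a convex set, in an inner-product norm. Then every $u$ in the set satisfies

$$\langle v,x^+-u\rangle\le\tfrac m2\big(\|x-u\|^2-\|x^+-u\|^2-\|x^+-x\|^2\big).\tag{6}$$

Suppose $Y_t$ is adapted, $|Y_t|\le a$ and $\mathbb E_{t-1}Y_t^2\le v$. By the linear form of Freedman's inequality (Anonymous, 2026, Lemma A.4), with probability at least $1-\exp(-y)$,

$$\sum_{t\le n}(Y_t-\mathbb E_{t-1}Y_t)\le \frac{vT}{2a}+2ay\quad\text{for all }n\le T.\tag{7}$$

Jointly Gaussian centred variables $Z,Z'$ with correlation $r$ satisfy Sheppard's formula

$$\mathbb E[\operatorname{sgn}Z\operatorname{sgn}Z']=\tfrac2\pi\arcsin r.\tag{8}$$

### A.2 Block moments and summation by parts

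**Lemma A.1.** *Under (2), $\mathbb E_t\|\xi_{t+1}+\dots+\xi_{t+L}\|^p\le6L\sigma^p$.*

*Proof.* We claim that $\|a+b\|^p\le\|a\|^p+p\|a\|^{p-2}\langle a,b\rangle+6\|b\|^p$, where the middle term is zero at $a=0$. If $\|b\|\le\|a\|$, this follows from concavity of $s\mapsto s^{p/2}$ at $\|a\|^2$ and from $\|a\|^{p-2}\|b\|^2\le\|b\|^p$. Otherwise the left side is at most $4\|b\|^p$ and the middle term is at least $-2\|b\|^p$. Apply the claim to successive partial sums and take conditional expectations. □

Let $V_\lambda=\max\sum_k(\|\xi_{I_k}\|-\lambda/2)_+$, where the maximum is over all families of disjoint intervals.

**Lemma A.2.** *If $\|w_t\|\le r$ for all $t$, then*

$$\Big|\sum_t\langle\xi_t,w_t\rangle\Big|\le r(2V_\lambda+\lambda)+\lambda\sum_t\|w_{t+1}-w_t\|.$$

*Proof.* Cut time into intervals, closing each as soon as its running noise sum has norm greater than $\lambda$. On such an interval $I=[a,b]$,

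$$\sum_{t\in I}\langle\xi_t,w_t\rangle=\langle\xi_I,w_b\rangle-\sum_{t=a}^{b-1}\langle\xi_{[a,t]},w_{t+1}-w_t\rangle,$$

and $\|\xi_{[a,t]}\|\le\lambda$ for $t<b$. A closed interval has $\|\xi_I\|\le2(\|\xi_I\|-\lambda/2)$. The unfinished last interval, if any, has $\|\xi_I\|\le\lambda$. Sum over the intervals. □

## B PROOFS OF THE UPPER BOUNDS

### B.1 The collision inequality

For Algorithm 1 define the layers $w_t^0=a_t^0-a_1^0$ and $w_t^j=a_t^j-a_t^{j-1}$ for $j\ge1$. They sum to $x_t-x_1$. Put

$$\Psi_t(u)=\tfrac12\sum_jm_j\|a_t^j-u\|^2,\qquad s_t=\|x_t^+-x_t\|.$$

**Lemma 1** (Collisions pay for movement). *The following hold for every input sequence.*

*(a) $\|w_t^j\|\le r_j$ for $j\ge1$. In round $t$, particle $j_t$ moves by at most $\Delta_t$, and $\sum_j\lambda_j\|w_{t+1}^j-w_t^j\|\le\kappa_t$.*

*(b) For every $u\in\mathcal K$,*

$$\langle v_t,x_t^+-u\rangle+\kappa_t\le\Psi_t(u)-\Psi_{t+1}(u)+3\lambda_Js_t-\tfrac m2s_t^2.$$

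*Proof.* We first show by induction that $\|a_t^k-a_t^j\|\le r_{j+1}$ whenever $j<k$. If $j<j_t$, all the colliding points, including $x_t^+$, lie in the ball of radius $r_{j+1}$ around $a_t^j$. So does their centre of mass. If $j\ge j_t$, the two particles coincide after the round. This proves the bound on the layers.

If $j_t=J$, only the last layer moves, $\Delta_t=s_t$ and $\kappa_t=3\lambda_Js_t$. Part (a) is then immediate, and part (b) is (6).

Suppose $j=j_t<J$, so that $\Delta_t>r_{j+1}$. All colliding points lie within $\Delta_t$ of $a_t^j$, and hence so does their centre $\bar a$. Layers below $j$ stay fixed, layer $j$ moves by at most $\Delta_t$, and layers above $j$ become zero. The priced movement is therefore at most $\lambda_j(\Delta_t+\sum_{k>j}r_k)\le3\lambda_j\Delta_t$.

By the variance identity, the collision lowers $\Psi(u)$ by half the mass-weighted sum of squared distances from the colliding points to $\bar a$. Since $m\ge m_j$, this decrease is at least

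$$\tfrac{m_j}2\big(\|a_t^j-\bar a\|^2+\|x_t^+-\bar a\|^2\big)\ge\tfrac{m_j}4\Delta_t^2\ge\tfrac{m_jr_j}8\Delta_t=\kappa_t.$$

Adding (6) for the gradient step proves (b). □

On $\mathcal X$ with $r=D$ we also have $\|w_t^0\|\le r_0$. The total mass is at most $2m$, so $\Psi_1\le mD^2$ and each $\Psi_t$ is $2mD$-Lipschitz on $\mathcal X$. Summing (b) gives

$$\sum_{t\le n}\big[\langle v_t,x_t-u_t\rangle+\kappa_t\big]\le2mD^2A_n+\sum_{t\le n}\big[(\|v_t\|+3\lambda_J)s_t-\tfrac m2s_t^2\big].\tag{9}$$

### B.2 Two lemmas about the noise

Until Step 5 of the proof of Theorem 1, we analyse Algorithm 2 without batching. By (1) we may assume $h\le T$ and $A\le T$. We also assume $\sigma>0$, since otherwise all noise terms below are absent. Put

$$\tau=\sigma(T/h)^{1/p},\qquad e_t=-\xi_t\mathbf 1\{\|\xi_t\|\le\tau\},\qquad \nu_t=g_t-v_t-e_t.$$

Then $\sigma\le\tau\le\lambda_0$ and $T\beta(\tau)=\tau h=\sigma T^{1/p}h^q$. By (2),

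$$\|\mathbb E_{t-1}e_t\|\le\beta(\tau),\qquad \mathbb E_{t-1}\|e_t\|^p\le\sigma^p.$$

**Lemma 2** (The filter). *On an event determined by the noise, of probability at least $1-\frac73\exp(-h)$, every loss sequence satisfies $\sum_t\|\nu_t\|\le9Gh+C_p\tau h$.*

*Proof.* Let $N(\theta)$ count the rounds with $\|\xi_t\|>\theta$, and let $M(\theta)=T(\sigma/\theta)^p$. Each round is counted with conditional probability at most $(\sigma/\theta)^p$. Hence $\mathbb E\exp N(\theta)\le\exp(2M(\theta))$, and

$$\mathbb P\big(N(\theta)>3M(\theta)\big)\le\exp(-M(\theta)).$$

We require $N(\theta)\le3M(\theta)$ for $\theta=\tau$ and for every $\theta_k\le\tau$. Here $M(\tau)=h$, and the values $M(\theta_k)$, in increasing order, are at least $h,2h,4h,\dots$. Since $\exp(-h)\le1/4$, the total failure probability is at most $\frac73\exp(-h)$.

An observation of class $k$ has $\|\xi_t\|>2\theta_k-G\ge\theta_k$, whatever $g_t$ is. So no class with $\theta_k\le\tau$ exceeds its quota. In particular, every round with $\|\xi_t\|\le\tau$ has $v_t=\widehat g_t$ and $\nu_t=0$.

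At most $3h$ rounds remain, and on them $\|\nu_t\|\le G+\|v_t\|$. We have $\|v_t\|\le2G+4\tau$ unless the class has $\theta_k>\tau$. By their quotas, those classes contribute at most

$$\sum_{\theta_k>\tau}12\theta_kM(\theta_k)\le\frac{12\tau h}{1-2^{1-p}}.\qquad\square$$

Let $\mathcal S=\{\pi\in\mathbb R_+^{N+1}:\sum_i\pi_i\le1\}$, with coordinates indexed by $0,\dots,N$.

**Lemma 3** (Transfer for mixtures of paths). *Let $\mu,\mu_0,\dots,\mu_N\ge\sigma$ and $\bar\mu_i=\min\{\mu,\mu_i\}$. There is an adapted process $X_t$, determined by the noise, such that*

$$|X_t|\le\|e_t\|+4\sigma,\qquad \mathbb E_{t-1}X_t\le\beta(\tau)+20\beta(\mu),$$

*and the following holds on every realization. For all $n$, all $\pi_t\in\mathcal S$ with $\pi_0=0$, and all $\|w_{t,i}\|\le1$,*

$$\begin{aligned}\sum_{t\le n}\sum_i\pi_{t,i}\big[\langle e_t,w_{t,i}\rangle-2\beta(\mu_i)\big]\le{}&\sum_{t\le n}X_t+2\mu\sum_{t\le n}\sum_i(i+1)^2|\pi_{t,i}-\pi_{t-1,i}|\\&+\sum_{t<n}\sum_i\bar\mu_i\,\pi_{t+1,i}\|w_{t+1,i}-w_{t,i}\|.\end{aligned}\tag{10}$$

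*Proof.* We run a two-layer learner on the noise, in the analysis only. Start from $y_{1,i}=0$ and $\gamma_1=0$. Let $y_{t+1,i}$ be the projection of $y_{t,i}+2e_t/\bar\mu_i$ onto the unit ball, and set

$$\zeta_{t,i}=\langle e_t,y_{t+1,i}\rangle-2\beta(\bar\mu_i),\qquad\gamma_{t+1}=\arg\max_{\gamma\in\mathcal S}\Big\{\langle\zeta_t,\gamma\rangle-\frac\mu2\sum_i(i+1)^2(\gamma_i-\gamma_{t,i})^2\Big\}.$$

Define $X_t=\langle\zeta_t,\gamma_{t+1}\rangle+2\beta(\mu)$.

*Moments.* Since $\beta(\lambda)\le\sigma$ for $\lambda\ge\sigma$, we have $\|\zeta_t\|_\infty\le\|e_t\|+2\sigma$. This gives the bound on $|X_t|$. From $\min\{s,s^2/\lambda\}\le s^p\lambda^{1-p}$ we get

$$\langle e_t,y_{t+1,i}-y_{t,i}\rangle\le2\|e_t\|^p\bar\mu_i^{1-p}.$$

As $y_{t,i}$ is predictable, it follows that $\mathbb E_{t-1}\zeta_{t,i}\le\beta(\tau)$.

Nonexpansiveness of the weighted projection and $\sum_i(i+1)^{-2}\le2$ give $\|\gamma_{t+1}-\gamma_t\|_1\le2\min\{1,\|\zeta_t\|_\infty/\mu\}$. Therefore

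$$\mathbb E_{t-1}\langle\zeta_t,\gamma_{t+1}-\gamma_t\rangle\le2(3\sigma)^p\mu^{1-p}\le18\beta(\mu).$$

Since $\gamma_t\in\mathcal S$ is predictable, the bound on $\mathbb E_{t-1}X_t$ follows.

*The inequality.* Put $\phi_{t,i}(w)=\frac{\bar\mu_i}4\|w-y_{t,i}\|^2$. On the unit ball this function is $\bar\mu_i$-Lipschitz with values in $[0,\bar\mu_i]$. By (6) and $\beta(\bar\mu_i)\le\beta(\mu_i)+\beta(\mu)$,

$$\langle e_t,w_{t,i}\rangle-2\beta(\mu_i)\le\zeta_{t,i}+2\beta(\mu)+\phi_{t,i}(w_{t,i})-\phi_{t+1,i}(w_{t,i}).$$

Multiply by $\pi_{t,i}$ and sum over $t$. After reindexing, the $\phi$ terms are at most

$$\bar\mu_i\sum_{t\le n}|\pi_{t,i}-\pi_{t-1,i}|+\bar\mu_i\sum_{t<n}\pi_{t+1,i}\|w_{t+1,i}-w_{t,i}\|.$$

Now apply (6) to $\gamma_t$ and telescope in the same way. All coordinates lie in $[0,1]$, so

$$\sum_{t\le n}\langle\zeta_t,\pi_t-\gamma_{t+1}\rangle\le\mu\sum_{t\le n}\sum_i(i+1)^2|\pi_{t,i}-\pi_{t-1,i}|.$$

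Adding these bounds and using $\bar\mu_i\le\mu$ proves (10). □

### B.3 Proof of Theorem 1

Let $\Sigma_i=4^i\sum_{k=0}^{J-i}2^k\lambda_{i+k}$. The parameter $m$ equals $24\Sigma_i/(4^iD)$ for expert $i$ and $960D\Sigma_0$ for the master. The definitions give

$$G+\sigma\le\lambda_J,\quad T\beta(\lambda_k)\le4^k\lambda_k\le\Sigma_k,\quad 4^iT\lambda_J^2\le4\Sigma_i^2,\quad b_i\le4D\sigma,\quad Tb_i\le2D\Sigma_i.\tag{11}$$

In this proof $a_t^l$, $j_t$ and $\Delta_t$ refer to the master. Its point after the gradient step is $\alpha_t^+$, and its toll is $\kappa_t^*=120D\lambda_{j_t}\Delta_t$. The layers of expert $i$ are $w_{t,i}^k$, and $\|w_{t,i}^k\|\le2^{-k}D$.

**Step 1: nonnegative layers of the weights.** Set $\underline a_t^{-1}=0$, $\underline a_t^J=\alpha_t$, and

$$\underline a_{t,i}^l=\big(a_{t,i}^l-2^{-l}(i+1)^{-4}\big)_+\qquad(0\le l<J).$$

Let $\pi_t^l=\underline a_t^l-\underline a_t^{l-1}$, so that $\sum_l\pi_t^l=\alpha_t$. Lemma 1(a) gives $|a_{t,i}^l-a_{t,i}^{l-1}|\le2^{-l}(i+1)^{-4}$ for $l\ge1$. Hence

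$$0\le\pi_{t,i}^l\le3\cdot2^{-l}(i+1)^{-4}\qquad(l\ge1).$$

Also $\pi_t^0\ge0$ and $\|\pi_t^0\|_1\le1$. Thus $\|\pi_t^l\|_1\le4\cdot2^{-l}$ for every $l$.

In round $t$, layers $l<j_t$ do not change. Coordinate $i$ of layer $j_t$ changes by at most $\Delta_t(i+1)^{-4}$. Higher layers exist only if $j_t<J$, and then $\sum_{l>j_t}2^{-l}\le2^{-j_t}\le2\Delta_t$. Consequently

$$\sum_l\lambda_l\sum_i(i+1)^2|\pi_{t+1,i}^l-\pi_{t,i}^l|\le14\lambda_{j_t}\Delta_t.\tag{12}$$

**Step 2: the noise along the played path.** For each $0\le l,k\le J$, apply Lemma 3 with $N=J-k$, $\mu=\lambda_l$ and $\mu_i=\lambda_{i+k}$. Use the weights $2^l\pi_{t,i}^l/4$ and the paths $2^kw_{t,i}^k/D$. Call the resulting process $X_t^{l,k}$, and put $X_t^*=\sum_{l,k}2^{-l-k}X_t^{l,k}$.

Multiply (10) by $4D2^{-l-k}$ and sum over $l$ and $k$. The left side becomes

$$\sum_{t\le n}\Big[\langle e_t,x_t-o\rangle-\sum_i\alpha_{t,i}b_i\Big].$$

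By (12), and because $\alpha_1$ is vertex $0$, the second terms on the right sum to at most $4D\lambda_0+56D\sum_{t<n}\lambda_{j_t}\Delta_t$. The third terms contribute, in round $t$,

$$\sum_{l,k,i}\min\{\lambda_l,\lambda_{i+k}\}\,\pi_{t+1,i}^l\,\|w_{t+1,i}^k-w_{t,i}^k\|.$$

If $j_t=J$, then $\alpha_{t+1}=\alpha_t^+$, and Lemma 1(a) bounds this by $\sum_i\alpha_{t,i}^+\kappa_{t,i}$.

If $j_t<J$, the layers $l<j_t$ sum to $\underline a_t^{j_t-1}$. By minimality of $j_t$, this vector is at most $\alpha_t^+$ in every coordinate. These layers therefore obey the same bound. The remaining layers contribute at most

$$\lambda_{j_t}\sum_{l\ge j_t}4\cdot2^{-l}\sum_k2\cdot2^{-k}D\le32D\lambda_{j_t}2^{-j_t}\le64D\lambda_{j_t}\Delta_t.$$

Since $56+64=120$, adding $\sum_t\langle v_t,x_t-o\rangle$ to both sides yields

$$\sum_{t\le n}\langle v_t+e_t,x_t-o\rangle\le\sum_{t\le n}\Big[\langle\ell_t,\alpha_t\rangle+\sum_i\alpha_{t,i}^+\kappa_{t,i}+\kappa_t^*\Big]+4D\lambda_0+4D\sum_{t\le n}X_t^*.\tag{13}$$

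**Step 3: the tolls are repaid.** Fix $i=\lfloor\log_4A\rfloor\le J$ and put $U_{t,i}=\min\{\|e_t\|,\|e_t\|^2/\lambda_i\}$. We have $\|v_t\|\le\lambda_J+\|e_t\|+\|\nu_t\|$. Splitting $\Lambda s^2$ into two halves shows that, for all $s\ge0$ and $\Lambda\ge\lambda_i$,

$$\|v_t\|\min\{1,s\}+64\lambda_Js-\Lambda s^2\le\|\nu_t\|+U_{t,i}+C\lambda_J^2/\Lambda.\tag{14}$$

If the master's gradient step has length $s_t$, then

$$\langle\ell_t,\alpha_t-\alpha_t^+\rangle\le2D(\|v_t\|+4\sigma)\min\{1,s_t\}.$$

Sum Lemma 1(b) for the master against vertex $i$. The initial potential is at most $C(i+1)^8D\Sigma_0$. Using (14) with $\Lambda=240\Sigma_0$, and then (11), the bracketed sum in (13) is at most

$$\sum_{t\le n}(\ell_{t,i}+\kappa_{t,i})+C(i+1)^8D\Sigma_0+2D\sum_{t\le n}(\|\nu_t\|+U_{t,i}).$$

Next apply (9) to expert $i$, noting that $A_n<4^{i+1}$. Use (14) with $s$ equal to its step length divided by $D$ and with $\Lambda=12\Sigma_i/4^i$. By (11),

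$$\sum_{t\le n}(\ell_{t,i}+\kappa_{t,i})\le\sum_{t\le n}\langle v_t,u_t-o\rangle+CD\Sigma_i+D\sum_{t\le n}(\|\nu_t\|+U_{t,i}).$$

Finally apply Lemma 3 to the single path $(o-u_t)/D$, with weight one and $\mu=\mu_0=\lambda_i$. Calling its process $X_t^i$, we get

$$\sum_{t\le n}\langle e_t,o-u_t\rangle\le CD\Sigma_i+D\sum_{t\le n}X_t^i.$$

Since $g_t=v_t+e_t+\nu_t$, these bounds combine into the pathwise inequality

$$R_n(u)\le CD\Big[\Sigma_i+(i+1)^8\Sigma_0+\sum_{t\le n}\|\nu_t\|\Big]+D\sum_{t\le n}Y_t^i,\tag{15}$$

where $Y_t^i=4X_t^*+X_t^i+3U_{t,i}$. The process $Y^i$ is adapted and depends on the noise alone.

**Step 4: the event.** We have $|Y_t^i|\le C(\|e_t\|+\sigma)\le C\tau$ and $\mathbb E_{t-1}(Y_t^i)^2\le C\sigma^p\tau^{2-p}$. Lemma 3 and (11) give

$$\sum_{t\le n}\mathbb E_{t-1}Y_t^i\le C(\tau h+\Sigma_0+\Sigma_i).$$

Apply (7) to each $Y^i$ with $y=h+i$, and intersect with the event of Lemma 2. The failure probability is at most $(1.6+\frac73)\exp(-h)\le\delta$. On the intersection, (15) and $\tau i\le i\Sigma_0$ give

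$$R_n(u)\le CD\big[\Sigma_i+(i+1)^8\Sigma_0+Gh\big]+C_pD\sigma T^{1/p}h^q.$$

Let $\Gamma_i'=\sum_{k=0}^{J-i}2^{-k(2-p)/p}$. Direct summation gives

$$\Sigma_i\le2G\sqrt{4^iT}+\sigma T^{1/p}4^{iq}\Gamma_i',\qquad \Gamma_i'\le C\min\Big\{\frac1{2-p},\log\Big(3+\frac TA\Big)\Big\}.$$

Moreover $\Gamma_0'\le\Gamma_i'+i\le(i+1)\Gamma_i'$ and $(i+1)^9\le C_p4^{iq}\le C_p2^i$. So $(i+1)^8\Sigma_0$ obeys the displayed bound for $\Sigma_i$ up to a factor $C_p$. This proves (4) for the unbatched algorithm with $L_0$ replaced by $1$ in (3). That suffices when $L_0<2$.

**Step 5: batching.** Let $L\ge2$, so that $GL\le\sigma L^{1/p}$. If $\max\{A,h\}>T/L$, the bracket in (4) is at least $\sigma TL^{-q}\ge GT$, and (1) applies.

Otherwise, by Lemma A.1, Step 4 applies to the batched problem. Its logarithmic factor is at most $C\log(3+T/(AL_0))$. Freezing the comparator within batches and discarding an incomplete batch costs at most $GLDA$. Since $A,h\le T/L$ and $1/p\ge1/2$,

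$$GLA\le GL\sqrt{TA/L}\le\sigma T^{1/p}A^q,\qquad GLh\le\sigma T^{1/p}h^q.$$

Every term of the batched bound is therefore covered by (4). □

*Proof of Corollary 1.* In the epoch of length $T_k=2^k$, apply Theorem 1 with $A=A_n$ and failure probability $\delta/((k+1)(k+2))$. These probabilities sum to $\delta$. By (1), the term $Gh$ may be replaced by $G\sqrt{T_kh}$. Every epoch begun by time $n$ has $T_k\le n$, confidence parameter at most $h_n$, and $\Gamma_{T_k}\le\Gamma_n$. Sum the geometric series in $T_k^{1/2}$ and $T_k^{1/p}$. □

### B.4 The upper bound of Theorem 3

Put $\widetilde\omega(K)=\omega(K)+GK$ and $K_j=4^jA$. In this subsection, $J$ is the least index with $\widetilde\omega(K_J)\ge GT$. If $J=0$, then (1) suffices. Otherwise set

$$\lambda_j=\frac{2\widetilde\omega(K_j)}{K_j},\qquad\Sigma=A\sum_{j=0}^J2^j\lambda_j,\qquad L=\lceil T/K_J\rceil.$$

By concavity the prices are nonincreasing, and $\widetilde\omega(K_J)\le4\widetilde\omega(K_{J-1})<4GT$. Hence $\Sigma\le4\rho(A)$. Also $GL\le GT/K_J+G\le\lambda_J$.

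Run Algorithm 1 from $o$ with radius $D$ on batches of length $L$, feeding it the summed observations. There are at most $K_J$ batches, and $m=24\Sigma/(AD)$. Freezing the comparator within batches costs at most $GLDA\le D\Sigma$.

Write $W=\sum_jr_jV_{\lambda_j}$. Index the batches by $b$, with noise sums $\xi_b$. Applying Lemma A.2 to each layer and to the comparator, and then Lemma 1(a), gives

$$-\sum_b\langle\xi_b,x_b-u_b\rangle\le\sum_b\kappa_b+4W+2D\Sigma.$$

Each term of the last sum in (9) is at most $s(\|\xi_b\|+4\lambda_J-ms/2)$ for some $s\in[0,D]$. There are two cases.

- If $r_{j+1}<s\le r_j$ with $j<J$, then $ms/2\ge6\lambda_j$. The term is at most $r_j(\|\xi_b\|-\lambda_j)_+$.
- If $s\le r_J$, the term is at most $r_J(\|\xi_b\|-\lambda_J)_++5r_J\lambda_J$.

That sum is thus at most $W+5D\Sigma$. With $2mD^2A=48D\Sigma$, we obtain for every error sequence

$$R_T(u)\le56D\Sigma+5W.\tag{16}$$

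Concavity and monotonicity give $\omega(N)\le\widetilde\omega(K_j)+N\lambda_j/2$ for all $N$. Admissible errors therefore have $V_{\lambda_j}\le\widetilde\omega(K_j)$ and $W\le D\Sigma/2$. Hence $R_T(u)\le59D\Sigma\le236D\rho(A)$. □

*Proof of Corollary 2.* By (16) it suffices to show $\mathbb EV_{\lambda_j}\le\omega(K_j)$. Since $K_j<4T$, there is a power of two $\ell\ge1$ in $[T/(2K_j),4T/K_j]$. Every interval splits into dyadic blocks of length $\ell$ and at most two dyadic blocks of each length $2^{-i}\ell$, $i\ge1$.

Put $\mu_i=\sigma\ell^H2^{-\varepsilon i}$ with $\varepsilon=(sH-1)/(2s-2)$. For large $C_{s,H}$ we have $2\sum_i\mu_i\le\lambda_j/2$. Disjoint intervals use distinct blocks, so

$$V_{\lambda_j}\le\sum_{|B|=\ell}\|\xi_B\|+\sum_{i\ge1}\sum_{|B|=2^{-i}\ell}(\|\xi_B\|-\mu_i)_+.$$

Since $(x-\mu)_+\le x^s\mu^{1-s}$, the expectation is at most $\sigma T\ell^{H-1}\sum_{i\ge0}2^{-i(sH-1)/2}$. This is at most $\omega(K_j)$ for large $C_{s,H}$. □

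## C PROOFS OF THE LOWER BOUNDS

All losses are linear, $f_t(x)=g_tx$, and the learner's seed is independent of the instance.

The bound $cGD\sqrt{TA}$ holds under any noise law. Take $g_t=\pm G$ i.i.d. and independent of the noise, so that the learner's expected loss is zero. Let the comparator use the better endpoint on each of $A$ blocks of length $\lfloor T/A\rfloor$, and set the remaining losses to zero. Khintchine's inequality gives the claim.

### C.1 Proof of Theorem 2

**Lemma 4** (Independent signs with a coherent anticipation). *For every $N\ge1$ there are i.i.d. uniform signs $\epsilon_1,\dots,\epsilon_N$, a filtration $(\mathcal G_b)$ and a sign $\varsigma$ such that, with $\bar\epsilon_b=\mathbb E[\epsilon_b\mid\mathcal G_{b-1}]$,*

$$\mathbb E\Big[\varsigma\sum_{b=1}^N(\epsilon_b-\bar\epsilon_b)\Big]\ge c\sqrt N(1+\log N).$$

*Proof.* Let $(Z_r)_{r\in\mathbb Z}$ be independent standard Gaussians and $\mathcal G_b=\sigma(Z_r:r\le b)$. Put

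$$Y_b=\frac1\pi\sum_{r\in\mathbb Z}\frac{Z_r}{r-b+1/2},\qquad S=\frac1{\sqrt N}\sum_{r=1}^NZ_r.$$

Each $Y_b$ has variance one because $\sum_r(r+1/2)^{-2}=\pi^2$. Distinct $Y_b$ are uncorrelated, since the covariance series telescopes after partial fractions. So the signs $\epsilon_b=\operatorname{sgn}Y_b$ are i.i.d. and uniform. Take $\varsigma=\operatorname{sgn}S$.

Form $Y_b'$ from $Y_b$ by replacing all $Z_r$ with $r\ge b$ by independent copies. Then $\mathbb E[\varsigma\bar\epsilon_b]=\mathbb E[\varsigma\operatorname{sgn}Y_b']$, and

$$\operatorname{Cov}(Y_b,S)-\operatorname{Cov}(Y_b',S)=\frac1{\pi\sqrt N}\sum_{k=0}^{N-b}\frac1{k+1/2}.$$

The derivative of $\arcsin$ is at least one. By (8), $\mathbb E[\varsigma(\epsilon_b-\bar\epsilon_b)]$ is therefore at least $2/\pi$ times this difference. Sum over $b$. □

*Hiding a sign in the noise.* Let $L\ge1$ be an integer and $\mu=\frac12\min\{G,\sigma L^{-q}\}$. Given a uniform sign $\epsilon$, we construct noise on a block of $L$ rounds of the form

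$$\xi_t=W_t-\chi\mu\epsilon,\tag{17}$$

where $\chi\in\{0,1\}$, $\mathbb P(\chi=1)\ge1/5$, and $(W,\chi)$ is independent of $\epsilon$.

For general $p$, draw independent Bernoulli variables $B_t$ with mean $1/(2L)$ and a fresh sign $\epsilon'$. Let $\chi$ indicate that all $B_t$ vanish, which has probability at least $1/2$. The sign $\vartheta=\chi\epsilon+(1-\chi)\epsilon'$ is uniform and independent of the $B_t$. Set

$$\xi_t=\vartheta\mu(2LB_t-1).$$

This is the noise of the rare-revelation oracle in Aggarwal (2026a) and Anonymous (2026). It has the form (17) with $W_t=(1-\chi)\epsilon'\mu(2LB_t-1)$. Given $\vartheta$ and the earlier $B_t$, it is centred and has $p$-th moment at most $2\mu^p(2L)^{p-1}\le\sigma^p$.

For i.i.d. Gaussian noise, the block mean is $N(0,s^2)$ with $s=\sigma/\sqrt L\ge2\mu$, and it is independent of the deviations from the mean. Let $U$ be uniform on $[-s/2,s/2]$. The density of $U-\mu\epsilon$ is at most $1/s$ and is supported in $[-s,s]$, where the Gaussian density exceeds $1/(5s)$. We can thus generate the block mean as $U-\mu\epsilon$ with probability $1/5$, and otherwise from the residual law, independently of $\epsilon$. This gives (17).

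*The instance.* Let $1\le N\le T/A$ and $L=\lfloor T/(AN)\rfloor$. Form $A$ groups of $N$ blocks of length $L$, and use an independent copy of Lemma 4 in each group. In block $b$ of a group, use the noise (17) with sign $\epsilon_b$ and fresh auxiliary variables. The signs are i.i.d., so the noise is independent across blocks and satisfies Assumption 2. Set

$$g_t=\chi_b\mu(\epsilon_b-\bar\epsilon_b),\qquad u_t=-\varsigma D/2.$$

Leftover rounds have zero loss, an unchanged comparator and independent admissible noise. Then $|g_t|\le G$ and $A_T\le A$.

The observation is $\widehat g_t=W_t-\chi_b\mu\bar\epsilon_b$. Through the end of block $b$, the learner therefore knows only a function of $\mathcal G_{b-1}$ and of variables independent of this group's Gaussians. Hence $\mathbb E[g_tx_t]=0$. By Lemma 4,

$$\mathbb ER_T(u)\ge cDA\mu L\sqrt N(1+\log N)\ge c'D\,\frac{T(1+\log N)}{\sqrt N}\min\Big\{G,\ \sigma\Big(\frac{AN}T\Big)^q\Big\}.$$

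If $T<AL_0$, then $\Gamma_T(A)\le2$, and $N=1$ gives $cD\min\{GT,\sigma T^{1/p}A^q\}$.

Otherwise take

$$N=\Big\lfloor\min\Big\{\frac T{AL_0},\ \exp\frac1{2-p}\Big\}\Big\rfloor.$$

Since $T/(AN)\ge L_0$, we have $\sigma(AN/T)^q\le G$. The bound becomes

$$cD\sigma T^{1/p}A^qN^{-(2-p)/(2p)}(1+\log N).$$

The power of $N$ is at least $\exp(-1/2)$, and $1+\log N\ge c\Gamma_T(A)$. Choosing the harder of this instance and the one giving $cGD\sqrt{TA}$ proves (5). □

### C.2 The lower bound of Theorem 3

Put $\bar\omega=\min\{\omega,GT\}$ and $K_j=4^jA$. If $T<4A$, then $\rho(A)\le2GT\le4G\sqrt{TA}$, and the noiseless bound suffices. Otherwise let $N\ge0$ be the largest integer with $T'=4^{N+1}A\le T$. Then $T'>T/4$, and summing geometric series gives

$$\rho(A)\le CG\sqrt{TA}+\sum_{j=0}^N2^{-j}\bar\omega(K_j).$$

It remains to force regret of the order of $D$ times the last sum.

Let $\phi$ interpolate linearly through $(0,0)$ and the points $(K_j,\bar\omega(K_j))$, $j\le N$, and let it be constant after $K_N$. It is concave, nondecreasing and at most $\bar\omega$. Its changes of slope give a representation

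$$\phi(K)=\sum_{j=0}^N\mu_j\min\{1,K/K_j\},\qquad\mu_j\ge0,\qquad\sum_j\mu_j\le GT.$$

Substituting this representation shows that $\sum_{j\le N}2^{-j}\bar\omega(K_j)\le3\sum_j2^{-j}\mu_j$.

Draw independent standard Gaussians $Z_1,\dots,Z_{T'}$. At level $j$, split the first $T'$ rounds into $K_j$ equal blocks. For a block $B$, let $\epsilon_B$ be the sign of the sum of the $Z_t$ over its middle half. Add $\mu_j\epsilon_B/T$ to $g_t$ on the first quarter of $B$. Add the same amount to $\widehat g_t$ on the last quarter. Do this at every level, using the same Gaussians, and set $g_t=\widehat g_t=0$ after $T'$. Then $|g_t|\le G$.

The level-$j$ part of $\xi=\widehat g-g$ sums to zero on each level-$j$ block. Its sum over any interval is therefore at most $\mu_j/K_j$ in absolute value. Its total absolute mass is at most $\mu_j$. Any $K$ disjoint intervals thus contribute at most $\phi(K)\le\omega(K)$ over all levels, so the errors are admissible.

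Observations before round $t$ depend only on the $Z_r$ with $r<t$. The slope $g_t$ is a centred function of the $Z_r$ with $r>t$. The learner's expected loss is therefore zero.

On each of the $A$ level-$0$ blocks, let $u_t$ be $-D/2$ times the sign of that block's Gaussian sum. This sum has correlation $2^{-j}/\sqrt2$ with the middle-half sum of each level-$j$ block inside it. By (8),

$$\mathbb ER_T(u)\ge\frac D2\sum_j\frac{\mu_j}T\cdot\frac{T'}4\cdot\frac2\pi\cdot\frac{2^{-j}}{\sqrt2}\ge cD\sum_j2^{-j}\mu_j.$$

Some realization of the Gaussians attains at least this average, and it defines a fixed instance. □

### C.3 Proof of Proposition 1

The environment can produce any observations $\widehat g_t\in[-1,1]$ by choosing $g_t=\widehat g_t-\xi_t$.

If $\eta\le T^{-2/3}$, it produces $\widehat g_t=1$. The iterates are then deterministic. The expected regret against $-1$ is $\sum_t(1-\eta(t-1))_+\ge T^{2/3}/4$.

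Otherwise let $k=\lceil1/\eta\rceil\le2T^{2/3}\le T/2$, and split time into blocks of length $2k$. In each block the environment produces $\pm1/(k\eta)$ for $k$ rounds and then the opposite value for $k$ rounds. The iterate moves linearly from $0$ to an endpoint and back. Expanding $x_{t+1}^2$ shows that $\sum\widehat g_tx_t=\frac\eta2\sum\widehat g_t^2\ge0$ over the block.

The environment picks the endpoint that makes $-\sum\xi_tx_t$ nonnegative. Since $\sum x_t^2\ge ck$, Khintchine's inequality gives expected regret at least $c\sqrt k$ per block against $0$. In leftover rounds it produces $\widehat g_t=0$. The total is at least $cT/\sqrt k$. This is at least $cT^{2/3}$, and at least $cT^{3/4}$ when $\eta=T^{-1/2}$. □
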